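# A Dichotomy for Subset-Minimal Relevance in Explanations of Negative Query Answers in *DL-Lite*

Claude

*Autonomous unpublished manuscript*

## Abstract

A missing answer to a query over an ontology can be explained by a set of assertions whose addition produces that answer. We study whether a given assertion occurs in some subset-minimal explanation. For unions of conjunctive queries over *DL-Lite*$_{\mathcal A}$ and explanations over an unrestricted signature, Calvanese, Ortiz, Šimkus, and Stefanoni placed the combined complexity of this problem between coNP and $\Sigma_2^P$. We determine it for *DL-Lite*$_{\mathcal A}$ and for every fragment obtained by disallowing kinds of axioms. For concept assertions, the problem is $P^{NP}_\parallel$-complete if the fragment has no functionality and does not combine existential inclusions with role inclusions, as is the case for *DL-Lite*$_{core}$. It is $\Sigma_2^P$-complete for concept assertions in all other fragments, and for role assertions in every fragment. Each lower bound uses a single conjunctive query, which contains individuals.

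## 1. Introduction

In ontology-based data access, the answers to a query depend both on the stored facts and on what an ontology allows one to infer from them. The *DL-Lite* family of Description Logics (Calvanese, De Giacomo, Lembo, Lenzerini, & Rosati, 2007) makes this inference efficient. Even so, a user who expects an answer and does not receive it may find it hard to tell which data is lacking.

Calvanese, Ortiz, Šimkus, and Stefanoni (2013) treated this question as a form of abduction (Eiter & Gottlob, 1995). An explanation is a set of assertions that can be added consistently to the data and that yields the missing answer. They classified the complexity of existence, necessity, relevance, and recognition under several minimality criteria, with and without restrictions on the predicates allowed in explanations. One entry of their classification (their Table 5.1) remained open: relevance for subset-minimal explanations, unions of conjunctive queries (UCQs), and unrestricted signatures. They proved membership in $\Sigma_2^P$ and observed coNP-hardness.

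The difficulty is that a reduction normally describes the available choices by predicates that explanations may not use. With an unrestricted signature, an explanation can invent new choices, and can even contain a fresh copy of the query.

In this paper we close the gap in combined complexity, and we show that the answer depends on the assertion and on the axioms available. Call a fragment of *DL-Lite*$_{\mathcal A}$ *simple* if it excludes functionality and at least one of existential inclusions and role inclusions. Our central result is that, for concept assertions and simple fragments, the problem is complete for $P^{NP}_\parallel$. This improves both earlier bounds. The upper bound rests on a structural property: although there may be exponentially many minimal explanations, it suffices to inspect polynomially many ABoxes, up to equivalence. All remaining cases are $\Sigma_2^P$-complete. As in the original framework, queries may contain individuals, and our lower bounds use this.

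Section 3 states the classification, which is summarized in Table 3.1. Section 4 treats role assertions, and Section 5 treats concept assertions.

## 2. Preliminaries

In this section we fix the ontology and query languages and recall the complexity results that we use.

### 2.1 Description Logic Ontologies

A *role* $R$ is an atomic role $P$ or its inverse $P^-$. We read $P^-(t,t')$ as $P(t',t)$, and $(P^-)^-$ as $P$. A *concept* $C$ is an atomic concept $A$ or an expression $\exists R$. A *DL-Lite*$_{\mathcal A}$ TBox is a finite set of axioms of six kinds:

$$C\sqsubseteq A,\qquad C\sqsubseteq\exists R,\qquad R\sqsubseteq R',\qquad C\sqsubseteq\neg C',\qquad R\sqsubseteq\neg R',\qquad(\mathsf{funct}\ R).$$

The first three kinds are the *positive inclusions*. Those of the second kind are *existential inclusions*, and those of the third are *role inclusions*. A role that is functional or inverse functional may not occur on the right of a role inclusion.

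An ABox is a finite set of *concept assertions* $A(c)$ and *role assertions* $P(c,c')$. An ontology is a pair $\langle\mathcal T,\mathcal A\rangle$ of a TBox and an ABox. We use the standard first-order semantics with the unique name assumption.

A *fragment* is given by a subset of the six kinds of axioms. It is *simple* if it excludes functionality and also excludes existential inclusions or role inclusions. For example, *DL-Lite*$_{core}$ is simple, whereas *DL-Lite*$_{\mathcal R}$ and *DL-Lite*$_{\mathcal F}$ are not.

### 2.2 Conjunctive Queries

Since the expected tuple can be substituted for the answer variables, we consider Boolean queries only. A *conjunctive query* (CQ) is a finite set of atoms $A(t)$ and $P(t,t')$ whose terms are variables or individuals. A UCQ is a finite set of CQs, read as their disjunction. In *DL-Lite*$_{\mathcal A}$, consistency and subsumption are decidable in polynomial time, and UCQ entailment is in NP (see Calvanese et al., 2007, 2013).

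A *structure* is a possibly infinite set of facts, and we view interpretations as structures. Individuals that occur in the input of the problem at hand are *named*. All others are *anonymous*. Homomorphisms must fix the named individuals, but may move anonymous ones. A *match* of a CQ is a homomorphism from it into a structure, and a match of a UCQ is a match of one of its CQs. We identify CQs with ABoxes by treating variables as anonymous individuals.

### 2.3 Complexity Theory

The class $P^{NP}_\parallel$ consists of the problems decidable in polynomial time with non-adaptive calls to an NP oracle. We use polynomial-time many-one reductions from two problems.

- Given a 3CNF formula $\varphi(\vec x,\vec y)$, deciding whether some assignment to $\vec x$ makes $\varphi$ unsatisfiable is $\Sigma_2^P$-complete (Stockmeyer, 1976).
- Deciding whether the least size of a vertex cover of a graph is odd is $P^{NP}_\parallel$-complete (Wagner, 1987).

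We write $[i..j]$ for $\{i,\dots,j\}$.

## 3. Relevance for Subset-Minimal Explanations

We first recall the problem from Calvanese et al. (2013) and state our result. We then introduce a tool shared by our reductions.

**Definition 3.1.** A *query abduction problem* (QAP) consists of an ontology $\langle\mathcal T,\mathcal A\rangle$, a UCQ $q$, and a finite set $\Sigma$ of predicates. An *explanation* is an ABox $\mathcal E$ over $\Sigma$ such that $\langle\mathcal T,\mathcal A\cup\mathcal E\rangle$ is consistent and entails $q$. The signature $\Sigma$ is *unrestricted* if it contains all predicates of $\mathcal T$, $\mathcal A$, and $q$. Given a QAP and an assertion $\alpha$ over $\Sigma$, the problem $\subseteq$-REL asks whether $\alpha$ is *relevant*, that is, whether it occurs in some subset-minimal explanation.

**Example 3.1.** Let $\mathcal T=\emptyset$, $\mathcal A=\{B(e),A(e),P(e,d)\}$, and $q=\{B(x),A(x),P(x,y),A(y)\}$. A match that uses $B(d)$ sends $x$ to $d$, so it also needs $A(d)$. But then $x\mapsto e$, $y\mapsto d$ is a match that does not use $B(d)$. Hence $B(d)$ is not relevant. □

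**Theorem 3.1.** *Let $\mathcal L$ be a fragment of DL-Lite$_{\mathcal A}$. For TBoxes in $\mathcal L$, UCQs that may contain individuals, and unrestricted signatures, the combined complexity of $\subseteq$-REL is as follows.*

1. *For concept assertions, it is $P^{NP}_\parallel$-complete if $\mathcal L$ is simple, and $\Sigma_2^P$-complete otherwise.*
2. *For role assertions, it is $\Sigma_2^P$-complete.*

*All lower bounds hold for a single CQ. The $P^{NP}_\parallel$ lower bound and the lower bound for role assertions hold with an empty TBox and an empty ABox.*

| Fragment | Concept assertions | Role assertions |
|---|---|---|
| simple (e.g., empty TBox, *DL-Lite*$_{core}$) | $P^{NP}_\parallel$ | $\Sigma_2^P$ |
| with existential and role inclusions (e.g., *DL-Lite*$_{\mathcal R}$) | $\Sigma_2^P$ | $\Sigma_2^P$ |
| with functionality (e.g., *DL-Lite*$_{\mathcal F}$, *DL-Lite*$_{\mathcal A}$) | $\Sigma_2^P$ | $\Sigma_2^P$ |

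Table 3.1: Combined complexity of $\subseteq$-REL for UCQs and unrestricted signatures. Every entry is a completeness result.

Membership of $\subseteq$-REL in $\Sigma_2^P$ for *DL-Lite*$_{\mathcal A}$ and UCQs is Theorem 5.7 of Calvanese et al. (2013). The other bounds are Theorems 4.1, 5.1, 5.7, and 5.8 below. From now on, signatures are unrestricted.

### 3.1 Witnesses

An ABox $\mathcal E$ is a *witness* for $\alpha$ if $\langle\mathcal T,\mathcal A\cup\mathcal E\cup\{\alpha\}\rangle$ is consistent and entails $q$, while $\langle\mathcal T,\mathcal A\cup\mathcal E\rangle$ does not entail $q$.

**Proposition 3.2.** *An assertion is relevant iff it has a witness.*

*Proof.* Removing $\alpha$ from a minimal explanation that contains it gives a witness. Conversely, let $\mathcal E$ be a witness. Predicates outside $\Sigma$ occur in none of $\mathcal T$, $\mathcal A$, and $q$, so we may drop their assertions. Then $\mathcal E\cup\{\alpha\}$ is an explanation, and every minimal explanation included in it contains $\alpha$. □

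### 3.2 Gadget Queries

Our reductions redirect matches as in Example 3.1. To make this possible, the query itself supplies the facts needed by the redirected match. Queries that carry their own truth tables are also used by Kostylev and Suciu (2018).

Fix one or two *true* individuals and a different, *false* individual $e$. Let $\Theta$ consist of these individuals and finitely many variables. Fix a finite set of *slots*, divided into *guard slots* and *head slots*, with a role $S_i$ for each slot $i$.

A *gadget* assigns a non-empty set $Y_i\subseteq\Theta$ to each slot $i$. It stands for the atoms $S_i(y,t)$ with $t\in Y_i$, where $y\notin\Theta$ is a variable private to the gadget. **A slot that we leave unspecified holds all of $\Theta$.** We write
$$t_1,\dots,t_k\ \to\ t'_1,\dots,t'_l$$
for the gadget whose first guard slots hold $\{t_1\},\dots,\{t_k\}$ and whose first head slots hold $\{t'_1\},\dots,\{t'_l\}$. If $l=0$, we write $\bot$ on the right.

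A gadget is *trivial* if it is obtained by specifying only one of the following:

- one guard slot holds $\{e\}$;
- one head slot holds $\{c\}$, for a true individual $c$;
- one guard slot and one head slot hold the same singleton.

A *gadget query* is a CQ consisting of all trivial gadgets, some further gadgets, and some *plain* atoms. Plain atoms have their terms in $\Theta$ and do not use the roles $S_i$.

A *substitution* is a map $h:\Theta\to\Theta$ that fixes the individuals. It *trivializes* a gadget if the sets $h(Y_i)$ satisfy one of the three conditions above. Every substitution trivializes the trivial gadgets.

A *valuation* is a substitution whose values are individuals. It *violates* a gadget if every guard slot contains a term with a true value and every head slot contains a term with value $e$. No valuation violates a trivial gadget.

**Lemma 3.3.** *Let $q$ be a gadget query.*

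1. *Let $g$ be a match of $q$ in a structure $\mathcal M$ and let $h$ be a substitution. Say that a gadget $(Y_i)$ is* covered *by a gadget $(Y'_i)$ if $g(h(Y_i))\subseteq g(Y'_i)$ for all $i$. Suppose that $g\circ h$ sends the plain atoms into $\mathcal M$, and that every gadget of $q$ is trivialized by $h$ or covered by a gadget of $q$. Then $g\circ h$ extends to a match of $q$ in $\mathcal M$.*
2. *Let $\nu$ be a valuation that violates no gadget of $q$, and let $\nu(q)$ be the ABox obtained by applying $\nu$ and keeping the private variables. Then every match of $q$ in $\nu(q)$ restricts on $\Theta$ to a valuation that violates no gadget of $q$.*

*Proof.* For 1, a trivialized gadget is covered by a trivial one. Send the private variable of each gadget to the $g$-image of the private variable of a gadget that covers it.

For 2, let $g$ be such a match. Every term of $\Theta$ is the second argument of some $S_i$-atom, so $g$ sends it to a true individual or to $e$. The private variable of a gadget $(Y_i)$ is sent to that of a gadget $(Y'_i)$ with $g(Y_i)\subseteq\nu(Y'_i)$ for all $i$. If $g$ violated the former, $\nu$ would violate the latter. □

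## 4. Complexity for Role Assertions

For role assertions, no ontology is needed to reach $\Sigma_2^P$.

**Theorem 4.1.** *For role assertions and unrestricted signatures, $\subseteq$-REL is $\Sigma_2^P$-hard, already for an empty TBox, an empty ABox, and a CQ with individuals. This holds for $\alpha=R(a,b)$ both when $a=b$ and when $a\neq b$.*

*Proof.* Let $\varphi(x_1,\dots,x_n,\vec y)$ be a 3CNF formula with $n\ge1$. We build a gadget query $q$ with true individuals $a$ and $b$, two guard slots, and nine head slots. We show that $\alpha$ is relevant iff some assignment to $\vec x$ makes $\varphi$ unsatisfiable.

For $k\in[1..n]$, *block $k$* consists of two trees, the first with root $a$ and the second with root $b$. All other nodes are distinct variables. Each root has four children, called *handles*. For each $\ell\in\{x_k,\neg x_k\}$, every handle has two children:

- its *$\ell$-leaf*, which is a leaf labelled $\ell$;
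- its *$\ell$-link*, whose only child is a leaf labelled $\ell$.

Nodes at even depth in a first tree or at odd depth in a second tree are *sources*. The other nodes are *targets*. For a non-root node $v$, let $\mathsf{edge}(v)$ be the pair formed by $v$ and its parent, with the source first.

The variables in $\Theta$ are the non-root nodes, a variable $s$, and a variable $w_\ell$ for each literal $\ell$ over $\vec x,\vec y$. The plain atoms are:

- $R(\mathsf{edge}(v))$ for each non-root node $v$, and $R(t,e)$ and $R(e,t)$ for each $t\in\Theta$;
- $L_\ell(v,b)$ for each source leaf $v$ labelled $\ell$, and $L_\ell(a,v)$ for each target leaf $v$ labelled $\ell$;
- $L_\ell(w_\ell,b)$, $L_\ell(e,b)$, and $L_\ell(a,e)$ for each literal $\ell$ over $\vec x$.

The non-trivial gadgets are:

- (a) $a,b\to v_1,\dots,v_8,s$, for the handles $v_1,\dots,v_8$ of each block, with those of the first tree listed first;
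- (b) for each handle or link $v$, all gadgets that hold the two terms of $\mathsf{edge}(v)$, in order, in the guard slots and the children of $v$ in distinct head slots, each as a singleton;
- (c) $s\to w_{\ell_1},w_{\ell_2},w_{\ell_3}$ for each clause $\ell_1\vee\ell_2\vee\ell_3$, and $w_\ell,w_{\neg\ell}\to\bot$ for each literal $\ell$.

($\Leftarrow$) Let $\tau$ be an assignment to $\vec x$ that makes $\varphi$ unsatisfiable. Define a valuation $\nu$ as follows. In each block, send one handle of the first tree to $b$, and send its $\ell$-leaf to $a$, where $\ell$ is the literal true under $\tau$. Send all other variables to $e$. No gadget is violated. Let $\mathcal E=\nu(q)\setminus\{\alpha\}$, so that $q$ has a match in $\mathcal E\cup\{\alpha\}$.

Suppose that $q$ has a match in $\mathcal E$. By Lemma 3.3, it is a valuation that violates no gadget. Every $R$-assertion of $\mathcal E$ contains $e$, so all handles have value $e$. By (a), $s$ is true. By (c), the literals $\ell$ with $w_\ell$ true are consistent and meet every clause. The atoms $L_\ell(w_\ell,b)$ ensure that those over $\vec x$ agree with $\tau$. This contradicts the choice of $\tau$, so $\mathcal E$ is a witness.

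($\Rightarrow$) We prove the contrapositive. Assume that $\varphi$ is satisfiable under every assignment to $\vec x$, and let $g$ be a match of $q$ in an ABox $\mathcal M$. Call block $k$ *decided* if $L_\ell(a,b)\in\mathcal M$ for some $\ell\in\{x_k,\neg x_k\}$. Call it *clean* if none of its edges is sent to $(a,b)$. It suffices to find a match in $\mathcal M$ for which all blocks are clean, since such a match does not use $\alpha$.

If all blocks are decided, choose such a literal $\ell$ in each block and extend the choice to a satisfying assignment. Let $h$ send $s$, and the variables $w_\ell$ of the true literals, to $a$. Let it send all other variables to $e$. Then $h$ trivializes every gadget, and $g\circ h$ sends the plain atoms into $\mathcal M$. By Lemma 3.3 we obtain a match, and all blocks are clean.

Otherwise, we apply Claim 1 to every undecided block and then Claim 2 to every decided block.

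CLAIM 1: *An undecided block can be made clean by a substitution that moves only its own variables.*

If the block is not clean, take a deepest node $v$ in it with $g(\mathsf{edge}(v))=(a,b)$. Since the block is undecided, $v$ is not a leaf. Consider the first tree of the block if $v$ is a source, and the second tree otherwise. Its root is $c=g(v)$. For each child $v'$ of $v$, choose a separate handle $u$ of this tree, and set $h(u)=v'$. Continue as follows.

- If $v'$ is a leaf labelled $\ell$, send the $\ell$-link of $u$ to $c$ and the child of that link to $v'$.
- If $v'$ is a link whose child $v''$ is labelled $\ell$, send the $\ell$-leaf of $u$ to $v''$.

Send all other variables of the block to $e$.

Under $g\circ h$, each edge of the block goes to a pair containing $e$ or to the $g$-image of an edge below $v$. Each leaf is sent by $h$ to $e$, or to a leaf with the same label and the same status as source or target. So the plain atoms hold, and the block is clean by the choice of $v$.

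Gadget (a) of the block is covered by a gadget (b) of $v$. In the first case above, the gadgets of $u$ get the true head $c$, and those of its $\ell$-link get $v'$ both as a guard and as a head. In the second case, the gadgets of $u$ are covered by those of $v'$. All other gadgets (b) of the block get the guard $e$, and the remaining gadgets cover themselves or are trivial. So Lemma 3.3 applies.

CLAIM 2: *If block $j$ is clean, then any other decided block can be made clean by a substitution that moves only its own variables.*

Let $\ell$ be a literal of the decided block with $L_\ell(a,b)\in\mathcal M$. Send each of its handles to the corresponding handle of block $j$, and the $\ell$-leaf of each handle to the root of its tree. Send its other variables to $e$. Every edge goes to an edge of block $j$ or to a pair containing $e$. Every label atom becomes $L_\ell(a,b)$ or an atom of $q$ containing $e$. Gadget (a) is covered by that of block $j$, and the gadgets (b) are trivialized. So Lemma 3.3 applies again. □

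## 5. Complexity for Concept Assertions

We first show that in non-simple fragments a concept assertion can simulate a role assertion. We then prove matching upper and lower bounds for simple fragments.

### 5.1 Non-Simple Fragments

**Theorem 5.1.** *For the concept assertion $B(d)$, CQs with individuals, and unrestricted signatures, $\subseteq$-REL is $\Sigma_2^P$-hard over each of the following fixed ontologies:*

1. $\mathcal T=\{(\mathsf{funct}\ F_1),(\mathsf{funct}\ F_2)\}$ *and* $\mathcal A=\{F_1(d,d),F_2(d,d)\}$;
2. $\mathcal T=\{B\sqsubseteq\exists P,\ P\sqsubseteq F_1,\ P\sqsubseteq F_2\}$ *and* $\mathcal A=\emptyset$.

*Proof.* Take an instance $q$ of Theorem 4.1 for the assertion $R(d,d)$, in which $B,P,F_1,F_2$ do not occur. In the two cases, respectively, let $\rho(t,t')$ be
$$\exists y\,\big(B(y)\wedge F_1(y,t)\wedge F_2(y,t')\big)\qquad\text{and}\qquad\exists y\,\big(F_1(t,y)\wedge F_2(t',y)\big).$$
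Obtain $q'$ from $q$ by replacing each atom $R(t,t')$ with $\rho(t,t')$. For a structure $\mathcal M$, let $\mathcal M^\circ$ be $\mathcal M$ with $R$ reinterpreted as $\rho$. Then $q'$ has a match in $\mathcal M$ iff $q$ has one in $\mathcal M^\circ$. We show that $R(d,d)$ has a witness for $q$ iff $B(d)$ has a witness for $q'$.

($\Rightarrow$) In a witness $\mathcal E$ for $R(d,d)$, over the predicates of $q$, replace each $R$-assertion by an instance of $\rho$ with a fresh individual for $y$. Call the result $\mathcal E'$. Then $\mathcal A\cup\mathcal E'$ is itself a model of $\mathcal T$, and $q'$ has no match in it. Adding $B(d)$ is consistent and entails $\rho(d,d)$, hence $q'$.

($\Leftarrow$) Let $\mathcal E'$ be a witness for $B(d)$, and let $\mathcal M$ be a model of $\langle\mathcal T,\mathcal A\cup\mathcal E'\rangle$ without a match of $q'$. Add $B(d)$ to $\mathcal M$. In case 2, also add $P(d,o)$, $F_1(d,o)$, and $F_2(d,o)$ for a fresh element $o$. The result is a model, so $q'$ has a match in it. The only pair that may be new in $\rho$ is $(d,d)$; in case 1 this follows from functionality. Thus $q$ has a match in $\mathcal M^\circ\cup\{R(d,d)\}$ but none in $\mathcal M^\circ$. The image of this match, without $R(d,d)$, is a witness. □

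Every non-simple fragment contains one of these two TBoxes.

### 5.2 The Upper Bound for Simple Fragments

Throughout this subsection, $\mathcal T$ belongs to a simple fragment and $\alpha=B(d)$. We first reduce to the case where all new consequences of $\alpha$ at $d$ are equivalent. We then show that it suffices to identify with $d$ one efficiently computable group of query variables.

Let $\mathcal T^+$ be the set of positive inclusions in $\mathcal T$. Call a structure *closed* if it satisfies $\mathcal T^+$. Each positive inclusion has a single premise, so unions and homomorphic images of closed structures are closed.

For an ABox $\mathcal B$, let $\mathsf{can}(\mathcal B)$ be the union of the chases under $\mathcal T^+$ of its single assertions, where different chases introduce different new elements. We use the standard properties of the chase (cf. Calvanese et al., 2007).

- The structure $\mathsf{can}(\mathcal B)$ is closed, and every homomorphism from $\mathcal B$ to a closed structure extends to it.
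- The ABox $\mathcal B$ is consistent with $\mathcal T$ iff $\mathsf{can}(\mathcal B)$ satisfies the disjointness axioms.
- Write $\mathcal B\vdash q$ if $q$ has a match in $\mathsf{can}(\mathcal B)$. This is entailment under $\mathcal T^+$, so it is in NP. For consistent $\mathcal B$, it coincides with entailment under $\mathcal T$.

Write $\mathcal B\preceq\mathcal B'$ if $\mathcal B$ maps homomorphically to $\mathsf{can}(\mathcal B')$, and $\mathcal B\equiv\mathcal B'$ if this holds in both directions. The relation $\preceq$ is a preorder and is in NP. The property $\vdash q$ is inherited upwards along $\preceq$, and consistency is inherited downwards.

Let $C$ be a concept with $\mathcal T^+\models B\sqsubseteq C$, and let $[C]$ be the set of concepts equivalent to $C$ under $\mathcal T^+$. In an ABox, $(\exists R)(t)$ abbreviates $R(t,o)$ for an anonymous individual $o$ reserved for this assertion. Define
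$$\mathsf{weak}(t)=\{C'(t)\mid\mathcal T^+\models C\sqsubseteq C',\ C'\notin[C]\},$$
$$\mathcal A_C=\mathcal A\cup\mathsf{weak}(d),\qquad\widehat{\mathcal E}=\mathcal A_C\cup\mathcal E\cup\{C(d)\}.$$
We call $\mathcal E$ a *$C$-witness* if $\mathcal A_C\cup\mathcal E\cup\{\alpha\}$ is consistent, $\widehat{\mathcal E}\vdash q$, and $\mathcal A_C\cup\mathcal E\nvdash q$.

**Lemma 5.2.** *The assertion $\alpha$ is relevant iff a $C$-witness exists for some $C$ with $\mathcal T^+\models B\sqsubseteq C$.*

*Proof.* If $\mathcal E$ is a $C$-witness, then $\mathcal E\cup\mathsf{weak}(d)$ is a witness. Conversely, let $\mathcal E$ be a witness. List representatives $C_1,\dots,C_k=B$ of the equivalence classes of concepts implied by $B$, with weaker concepts first. Take the least $i$ such that $\mathcal A\cup\mathcal E\cup\{C_1(d),\dots,C_i(d)\}\vdash q$. The assertions $C_1(d),\dots,C_{i-1}(d)$ follow from $\alpha$, and they imply at $d$ every concept strictly weaker than $C_i$. So adding them to $\mathcal E$ gives a $C_i$-witness. □

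We now fix $C$ and describe what $C(d)$ contributes beyond $\mathsf{weak}(d)$. Let $\mathcal D$ be the tree whose elements are $d$ and the words $dR_1\cdots R_k$ such that
$$\exists R_1\in[C],\qquad\mathcal T^+\models\exists R_i^-\sqsubseteq\exists R_{i+1},\qquad R_{i+1}\ne R_i^-\qquad(1\le i<k).$$
Its facts are $A(d)$ for atomic $A\in[C]$ and, for each element $wR$, the fact $R(w,wR)$ and the facts $A(wR)$ with $\mathcal T^+\models\exists R^-\sqsubseteq A$. Each element has at most one $R$-successor for each role $R$. Let $\mathcal D_t$ be a copy of $\mathcal D$ with root $t$ and otherwise fresh elements, where $\mathcal D_d=\mathcal D$.

If $\mathcal T$ has no existential inclusions, then $B$ implies only atomic concepts, and $\mathcal D$ has no role facts. Otherwise, $\mathcal T$ has no role inclusions. In both cases the construction gives the following.

- (D1) If $\mathcal M$ is closed and $t$ satisfies in $\mathcal M$ all concepts strictly weaker than $C$, then $\mathcal M\cup\mathcal D_t$ is closed and $t$ satisfies $C$ in it.
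- (D2) If $t$ satisfies $C$ in a closed structure, then $\mathcal D_t$ maps to that structure with $t$ fixed.

For a $C$-witness $\mathcal E$, let $\mathcal M_{\mathcal E}=\mathsf{can}(\mathcal A_C\cup\mathcal E)$. By (D1) and (D2), $\mathcal M_{\mathcal E}\cup\mathcal D$ and $\mathsf{can}(\widehat{\mathcal E})$ map to each other. Since $q$ has no match in $\mathcal M_{\mathcal E}$, we also have:

- (D3) In $\mathcal M_{\mathcal E}$, the individual $d$ satisfies no concept of $[C]$. In particular, $\mathcal M_{\mathcal E}$ and $\mathcal D$ have no fact in common.

**Definition 5.1.** For a CQ $p$ and a set $X$ of terms, let $p[X]$ be $p$ with the variables in $X$ replaced by $d$. Its *components* are the classes of atoms connected through shared variables. Let $\mathcal E_{p,X}$ be the result of deleting from $p[X]$ all components that have a match in $\mathcal D$, and let
$$\mathcal U_{p,X}=\mathcal A_C\cup p[X]\cup\{C(d)\}.$$
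A pair $(p,X)$, with $p\in q$ and $X$ a set of variables of $p$, is *critical* if $\mathcal E_{p,X}$ is a $C$-witness.

By (D2), $\widehat{\mathcal E}_{p,X}\equiv\mathcal U_{p,X}$. Moreover, $\mathcal U_{p,X}\vdash q$ for $p\in q$, and $X\subseteq X'$ implies $\mathcal U_{p,X}\preceq\mathcal U_{p,X'}$.

**Lemma 5.3.** *Let $\mathcal E$ be a $C$-witness and let $g$ be a match of an arbitrary CQ $p$ in $\mathcal M_{\mathcal E}\cup\mathcal D$. Let $X$ be a set of variables that $g$ sends to $d$, including all such variables that occur in an atom sent into $\mathcal D$. Then $\mathcal A_C\cup\mathcal E_{p,X}\preceq\mathcal A_C\cup\mathcal E$ and $\mathcal U_{p,X}\preceq\widehat{\mathcal E}$. If $p\in q$, then $(p,X)$ is critical.*

*Proof.* The map $g$ is also a match of $p[X]$, which gives the second inequality. If a variable of $p[X]$ occurs in an atom sent into $\mathcal D$, then its image is a non-root element of $\mathcal D$, so all its atoms are sent into $\mathcal D$. Hence each component is either deleted or sent into $\mathcal M_{\mathcal E}$. This gives the first inequality, from which the last statement follows. □

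For a critical pair $(p,X)$, fix a *standard match* of $p$ in $\mathcal M_{\mathcal E_{p,X}}\cup\mathcal D$. It sends $X$ to $d$, fixes the variables of $\mathcal E_{p,X}$, and sends the deleted components into $\mathcal D$. We call an atom of $p$ *deleted* if it is sent into $\mathcal D$. Two terms are *linked* if they are equal or are joined in $p$ by a path of deleted atoms.

The terms linked to a given $u\in X\cup\{d\}$ can be found without knowing $X$. We adapt the tree-witness construction of Kontchakov, Lutz, Toman, Wolter, and Zakharyaschev (2010). Label $u$ with the empty word. Then apply the following rule, in a fixed order, for as long as possible.

> Let $R(t,t')$ be an atom of $p$ such that $t$ has label $w$, $t'$ has no label, and either $w$ is non-empty or $\exists R\in[C]$. If $w=w'R^-$, label $t'$ with $w'$. Otherwise, label it with $wR$.

Let $\mathsf{roots}_p(u)$ be the set of terms labelled with the empty word. It is computable in polynomial time.

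**Lemma 5.4.** *Let $(p,X)$ be critical with standard match $g$, and let $u\in X\cup\{d\}$. Then $\mathsf{roots}_p(u)$ consists of the terms linked to $u$ that $g$ sends to $d$. Consequently, $\mathcal U_{p,\mathsf{roots}_p(u)}\preceq\mathcal U_{p,X}$.*

*Proof.* We show by induction that $g(t)=dw$ whenever $t$ has label $w$. Consider an atom $R(t,t')$. If $w$ is empty, then by (D3) the atom is deleted iff $\exists R\in[C]$, and in that case $g(t')=dR$. If $w$ is non-empty, then the atom is deleted, and $g(t')$ is the unique $R$-successor of $dw$, which is the element that the rule prescribes. Thus the labelling follows exactly the deleted role atoms and records $g$. For the last statement, $g$ is a match of $p[\mathsf{roots}_p(u)]$. □

The next proposition is the key step. It replaces the exponentially many sets $X$ by the polynomially many sets $\mathsf{roots}_p(u)$.

**Proposition 5.5.** *If a $C$-witness exists, then there are a $C$-witness $\mathcal E$, a CQ $p\in q$, and a term $u$, which is $d$ or a variable of $p$, such that $\widehat{\mathcal E}\equiv\mathcal U_{p,\mathsf{roots}_p(u)}$.*

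*Proof.* Critical pairs exist by Lemma 5.3, and there are finitely many. Let $\mathcal J$ be $\preceq$-minimal among their ABoxes $\mathcal U_{p,X}$. Let $\mathcal K$ be the set of critical pairs with $\mathcal U_{p,X}\equiv\mathcal J$. By minimality, every critical pair with $\mathcal U_{p,X}\preceq\mathcal J$ is in $\mathcal K$. It suffices to show that $\mathcal J\equiv\mathcal U_{p,\mathsf{roots}_p(u)}$ for some $p$ and $u$.

We measure how much of $\mathcal J$ can be traced back to $X$. For $(p,X)\in\mathcal K$, let
$$\mathcal S_{p,X}=\mathsf{can}\big(\mathcal A_C\cup p\cup\{C(t)\mid t\in X\cup\{d\}\}\big),$$
and let $\gamma_X$ send $X$ to $d$ and fix all other elements. The structure $\gamma_X(\mathcal S_{p,X})$ is closed and $\mathcal U_{p,X}$ maps to it. Hence so does $\mathcal J$.

A *lifting* to $(p,X)$ assigns to each assertion $\beta\in\mathcal J$ a fact $\lambda(\beta)\in\mathcal S_{p,X}$, in such a way that $\beta\mapsto\gamma_X(\lambda(\beta))$ is induced by a homomorphism from $\mathcal J$. Its *weight* is the number of pairs $(\beta,i)$ such that the $i$-th argument of $\lambda(\beta)$ is in $X$. Liftings exist, and their weights are at most $2|\mathcal J|$. Let $\mu(p,X)$ be the maximum weight.

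Choose $(p,X)\in\mathcal K$ with $\mu(p,X)$ least and, subject to this, with $|X|$ least. Let $g$ be its standard match and let $\mathcal M=\mathcal M_{\mathcal E_{p,X}}$.

If $X\subseteq\mathsf{roots}_p(d)$, then Lemma 5.4 gives $\mathcal J\equiv\mathcal U_{p,\mathsf{roots}_p(d)}$, and we are done. Otherwise, take $u\in X\setminus\mathsf{roots}_p(d)$ and let $Z=X\cap\mathsf{roots}_p(u)$. By Lemma 5.4, $u$ is not linked to $d$, and $Z$ consists of the variables of $X$ linked to $u$.

We now detach $Z$ from $d$. Let $\gamma$ send $Z$ to $u$ and $X\setminus Z$ to $d$, and fix all other elements. Let $p_0$ be the set of non-deleted atoms of $p$, and define
$$\mathcal N_0=\mathsf{can}\big(\mathcal A_C\cup\gamma(p_0)\cup\mathsf{weak}(u)\big),\qquad\mathcal N=\mathcal N_0\cup\mathcal D_u.$$
By (D1), $\mathcal N$ is closed. There is a homomorphism $f_1:\mathcal N\to\mathcal M\cup\mathcal D$ that sends $u$ to $d$, sends $\mathcal N_0$ into $\mathcal M$, and sends $\mathcal D_u$ isomorphically onto $\mathcal D$. By (D2), there is also a homomorphism $f_2:\mathcal N\to\gamma(\mathcal S_{p,X})$ that fixes $u$.

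CLAIM 1: *The query $q$ has a match in $\mathcal N$.*

Suppose not, and consider the pair $(p,X\setminus Z)$. Modify $g$ by sending each term $t$ linked to $u$ to the copy of $g(t)$ in $\mathcal D_u$. The new map agrees with $\gamma$ on $p_0$, and it sends the deleted atoms whose terms are linked to $u$ into $\mathcal D_u$. The remaining deleted atoms contain no variable of $Z$, and they share no variable outside $X$ with the other atoms. So they form components of $p[X\setminus Z]$ that have a match in $\mathcal D$.

It follows that $\mathcal A_C\cup\mathcal E_{p,X\setminus Z}$ maps to $\mathcal N$, and hence $\mathcal A_C\cup\mathcal E_{p,X\setminus Z}\nvdash q$. Its consistency with $\alpha$ follows from $\mathcal U_{p,X\setminus Z}\preceq\mathcal U_{p,X}$. So $(p,X\setminus Z)$ is critical and belongs to $\mathcal K$.

Since $\mathcal S_{p,X\setminus Z}\subseteq\mathcal S_{p,X}$, each lifting to $(p,X\setminus Z)$ is a lifting to $(p,X)$ of at least the same weight. Thus $\mu(p,X\setminus Z)\le\mu(p,X)$. As $u\in Z$, this contradicts the choice of $(p,X)$.

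CLAIM 2: *Some lifting to $(p,X)$ uses no fact that contains an element of $X\setminus Z$.*

By Claim 1, some $p'\in q$ has a match $h$ in $\mathcal N$. Let $X'=h^{-1}(u)$. If $f_1\circ h$ sends an atom into $\mathcal D$, then $h$ sends it into $\mathcal D_u$. So Lemma 5.3 applies to $f_1\circ h$ and $X'$, and it yields $(p',X')\in\mathcal K$. Therefore $\mu(p',X')\ge\mu(p,X)$.

Both $u$ and $d$ satisfy $C$ in the closed structure $\gamma(\mathcal S_{p,X})$. Hence $f_2\circ h$ extends to a homomorphism
$$f:\mathcal S_{p',X'}\to\gamma(\mathcal S_{p,X})$$
that sends every element of $X'$ to $u$. Let $\lambda'$ be a lifting to $(p',X')$ of maximum weight. For each $\beta\in\mathcal J$, choose $\lambda(\beta)\in\mathcal S_{p,X}$ with $\gamma(\lambda(\beta))=f(\lambda'(\beta))$. Since $\gamma_X\circ\gamma=\gamma_X$, and $\gamma_X\circ f$ sends $X'\cup\{d\}$ to $d$, we have
$$\gamma_X(\lambda(\beta))=\gamma_X(f(\lambda'(\beta)))=(\gamma_X\circ f)\big(\gamma_{X'}(\lambda'(\beta))\big).$$
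So $\lambda$ is a lifting to $(p,X)$.

Wherever $\lambda'(\beta)$ has an argument in $X'$, the fact $\lambda(\beta)$ has an argument in $\gamma^{-1}(u)=Z$. The arguments in $Z$ therefore contribute at least $\mu(p',X')\ge\mu(p,X)$ to the weight of $\lambda$. That weight is at most $\mu(p,X)$, so no argument lies in $X\setminus Z$. This proves the claim.

To finish, let $\mathcal S$ be the set of facts of $\mathcal S_{p,X}$ that contain no element of $X\setminus Z$. By Claim 2, $\mathcal J$ maps to $\gamma_Z(\mathcal S)$.

The structure $\mathsf{can}(\mathcal A_C\cup p\cup\{C(t)\mid t\in Z\cup\{d\}\})$ maps to $\mathsf{can}(\mathcal U_{p,Z})$ with $Z$ sent to $d$. The rest of $\mathcal S_{p,X}$ consists of the chases of $C(x)$ for $x\in X\setminus Z$. Each of these shares only $x$ with the other chases, and it maps to $\mathsf{can}(\mathcal U_{p,Z})$ with $x$ sent to $d$. No such $x$ occurs in $\mathcal S$, so the maps combine into a homomorphism from $\mathcal S$ that sends $Z$ to $d$. Hence $\gamma_Z(\mathcal S)$ maps to $\mathsf{can}(\mathcal U_{p,Z})$. With Lemma 5.4, we obtain
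$$\mathcal J\preceq\mathcal U_{p,Z}\preceq\mathcal U_{p,\mathsf{roots}_p(u)}\preceq\mathcal J.\qquad\square$$

It remains to find a $C$-witness within a given equivalence class. As in the minimization of CQs (Chandra & Merlin, 1977), a smallest representative will do. Let the *size* of an ABox be its number of assertions plus its number of anonymous individuals.

**Lemma 5.6.** *Let $\mathcal E_0$ be a $C$-witness, and let $\mathcal E$ have least size among the ABoxes over $\Sigma$ with $\widehat{\mathcal E}\equiv\widehat{\mathcal E}_0$. Then $\mathcal A_C\cup\mathcal E\nvdash q$.*

*Proof.* Read $\mathcal E$ as a CQ $p$. It has a match in $\mathcal M_{\mathcal E_0}\cup\mathcal D$. Let $X$ be the set of all variables that this match sends to $d$. By Lemma 5.3, $\widehat{\mathcal E}\preceq\mathcal U_{p,X}\preceq\widehat{\mathcal E}_0$, so $\widehat{\mathcal E}_{p,X}\equiv\widehat{\mathcal E}_0$. By minimality of the size, $X$ is empty and no component is deleted. Thus $\mathcal E=\mathcal E_{p,X}$, and Lemma 5.3 gives $\mathcal A_C\cup\mathcal E\preceq\mathcal A_C\cup\mathcal E_0$. □

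---

**Algorithm 1** isREL

INPUT: a QAP with unrestricted signature and a TBox in a simple fragment, and $\alpha=B(d)$.

OUTPUT: "yes" iff $\alpha$ is relevant.

1. List all tuples $(C,p,u,k)$ such that $\mathcal T^+\models B\sqsubseteq C$, $p\in q$, $u$ is $d$ or a variable of $p$, $k\in[0..3|p|]$, and $\mathcal U_{p,\mathsf{roots}_p(u)}\cup\{\alpha\}$ is consistent with $\mathcal T$.
2. For all these tuples in parallel, ask:
   - (Q1) Is there an ABox $\mathcal E$ over $\Sigma$ of size at most $k$ with $\widehat{\mathcal E}\equiv\mathcal U_{p,\mathsf{roots}_p(u)}$?
   - (Q2) Is there such an ABox that also satisfies $\mathcal A_C\cup\mathcal E\vdash q$?
3. Return "yes" iff, for some tuple, (Q1) holds and (Q2) fails.

---

**Theorem 5.7.** *For simple fragments, UCQs, concept assertions, and unrestricted signatures, $\subseteq$-REL is in $P^{NP}_\parallel$.*

*Proof.* Step 1 of Algorithm 1 takes polynomial time, and both questions are in NP.

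If the algorithm accepts, the ABox provided by (Q1) is a $C$-witness. So $\alpha$ is relevant by Lemma 5.2.

Conversely, let $\alpha$ be relevant. Take $C$ from Lemma 5.2, and $p$ and $u$ from Proposition 5.5. They pass the consistency test. Let $k$ be least such that (Q1) holds. Then $k\le3|p|$, because $p[\mathsf{roots}_p(u)]$ is a candidate. By Lemma 5.6, (Q2) fails for this $k$. □

### 5.3 The Lower Bound for Simple Fragments

The matching lower bound encodes a procedure that tests whether a list of $n$ vertices is an independent set. The procedure runs in rounds, cycling through the edges of the graph. Each round reads every entry once, in an arbitrary order, and counts the entries that lie in the current edge.

A match that uses $\alpha$ supplies an entry to read, and reading it yields a new match. Finding two entries in one edge yields a match that avoids $\alpha$. So $\alpha$ can be indispensable only if the procedure can run forever.

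**Theorem 5.8.** *For concept assertions and unrestricted signatures, $\subseteq$-REL is $P^{NP}_\parallel$-hard, already for an empty TBox, an empty ABox, and a CQ with individuals.*

*Proof.* Let $G$ be a graph with vertices $V=[1..N]$ and edges $\varepsilon_0,\dots,\varepsilon_{m-1}$, viewed as two-element sets and indexed modulo $m$. We may assume that $m\ge1$ and that no vertex is isolated. Then a list of vertices enumerates an independent set without repetition iff no edge contains the vertices at two different positions of the list.

Let $I=\{n\in[1..N]\mid N-n\text{ is odd}\}$. The least size of a vertex cover is odd iff the independence number of $G$ is in $I$. We build a gadget query $q$, with the single true individual $d$, such that this holds iff $\alpha=B(d)$ is relevant.

*States and cells.* A *state* is a tuple $\sigma=(n,r,j,c)$ with $n\in I$, $r\in[0..m-1]$, $j\in[0..n-1]$, and $c\in\{0,1\}$. Its *length* is $n$. The entries $1,\dots,j$ are *stored*, and the entries $j+1,\dots,n$ are *pending*. Intuitively, $c$ counts the stored entries that lie in $\varepsilon_r$.

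The *cells* of $\sigma$ are variables
$$[i,a]_\sigma\qquad\text{and}\qquad[i,a,t,b]_\sigma,$$
for $i$ pending, $t$ stored, and $a,b\in V$. There is one exception: if $c=0$ and $b\in\varepsilon_r$, then $[i,a,t,b]_\sigma$ is not a cell but another name for $e$. Cells of both forms belong to the *group* $(i,a)$ and *assert* $(i,a)$, meaning that entry $i$ is the vertex $a$. A cell of the second form also asserts $(t,b)$.

Besides the cells, $\Theta$ contains a variable $s_\sigma$ for each state, and variables $u_n$ and $w_{n,i,a}$ for $n\in I$, $i\in[1..n+1]$, and $a\in V$. The plain atoms are:

- $B(z)$ and $K_n(z)$, for each cell $z$ of a state of length $n$;
- $B(e)$, and $K_n(e)$ and $K_n(u_n)$ for each $n\in I$.

*Tests.* For an entry $t$ of $\sigma$ and $\delta\in[0..m]$, let
$$W_\sigma(t,\delta)=\{e\}\cup\{z\mid z\text{ is a cell of }\sigma\text{ that asserts }(t,b)\text{ for some }b\in\varepsilon_{r-\delta}\}.$$
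Let the *age* $\rho$ be $\delta$ if $t$ is stored, and $\delta-1$ if $t$ is pending. If $\rho\ge0$, define the following sequence of $m+1$ sets:
$$T_\sigma(t,\delta)=\big(\underbrace{\{d\},\dots,\{d\}}_{\rho},\ W_\sigma(t,\delta),\ \underbrace{\Theta,\dots,\Theta}_{m-\rho}\big).$$

*Gadgets.* There are $2(m+1)$ guard slots, and enough head slots for the lists below. The non-trivial gadgets are:

- (G1) $d,\dots,d\to$ the list of all $s_\sigma$ and all $u_n$, with $d$ in every guard slot;
- (G2) $u_n\to w_{n,i,1},\dots,w_{n,i,N}$ for all $n$ and $i$, and $w_{n,i,a},w_{n,i',a'}\to\bot$ whenever $i\ne i'$ and some edge contains both $a$ and $a'$ (possibly $a=a'$);

and, for each state $\sigma=(n,r,j,c)$:

- (G3) $z\to[i,1]_\sigma,\dots,[i,N]_\sigma$, for $i$ pending and $z$ either $s_\sigma$ or a cell of $\sigma$;
- (G4) $z\to[i,a,t,1]_\sigma,\dots,[i,a,t,N]_\sigma$, for $t$ stored and $z$ a cell of $\sigma$ in group $(i,a)$;
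- (G5) the gadgets with $\{z\}$ in the first guard slot and $\{[i,a]_\sigma\}$ in any one head slot, for $z$ a cell of $\sigma$ in group $(i,a)$;
- (G6) the gadgets whose guard slots hold $T_\sigma(t,\delta)$ followed by $T_\sigma(t',\delta)$, for all $t\ne t'$ and $\delta$ for which both sequences are defined;
- (G7) if $c=1$, the gadgets whose guard slots hold $m+1$ copies of $\{d\}$ followed by $T_\sigma(i,m)$, for $i$ pending.

The query can be built in polynomial time. Given a match $g$, call a cell $z$ *active* if $g(z)=d$. A match without active cells does not use $\alpha$.

For the next two claims, let $g$ be a match of $q$ in an ABox $\mathcal M$, and let $z$ be an active cell of $\sigma=(n,r,j,c)$ in group $(k,a_0)$. Call $z$ a *conflict* if $c=1$ and $a_0\in\varepsilon_r$.

CLAIM 1: *If $z$ is a conflict, then $q$ has a match in $\mathcal M$ without active cells.*

Let $h$ send all variables to $e$. The plain atoms hold, and all gadgets except (G1) are trivialized. Since $z\in W_\sigma(k,m)$, the gadget (G7) for $k$ covers (G1). So Lemma 3.3 applies.

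If $z$ is not a conflict, we define a *move* to a state $\sigma'$, together with a substitution $h$. Let $\pi$ be the permutation of the entries that exchanges $k$ and $j+1$.

- If $j+1<n$, the move is *inner*. Let $\sigma'=(n,r,j+1,c')$, where $c'=1$ if $a_0\in\varepsilon_r$ and $c'=c$ otherwise. Set
$$h([i,a]_{\sigma'})=[\pi i,a]_\sigma,\qquad h([i,a,t,b]_{\sigma'})=[\pi i,a,t,b]_\sigma\quad(t\le j),$$
$$h([i,a,j+1,a_0]_{\sigma'})=[\pi i,a]_\sigma.$$
 The second equation also holds when its left side names $e$, since then $c'=c=0$.
- If $j+1=n$, the move is *final*, and $k=n$. Let $\sigma'=(n,(r+1)\bmod m,0,0)$. Set
$$h([t,b]_{\sigma'})=[n,a_0,t,b]_\sigma\quad(t<n),\qquad h([n,a_0]_{\sigma'})=[n,a_0]_\sigma.$$

In both cases, $h(s_{\sigma'})=d$, and all other variables are sent to $e$. The definition gives the following property.

> (∗) If a cell $x$ of $\sigma'$ asserts $(t,b)$ and $h(x)\ne e$, then $h(x)$ is a cell of $\sigma$. Moreover, $b=a_0$ if $t=j+1$, and $h(x)$ asserts $(\pi t,b)$ if $t\ne j+1$.

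CLAIM 2: *If $z$ is not a conflict, then $g\circ h$ extends to a match of $q$ in $\mathcal M$.*

The substitution $h$ sends plain atoms to plain atoms. It trivializes (G1), (G2), and the gadgets of all states other than $\sigma'$. It remains to consider the gadgets of $\sigma'$.

Take a gadget (G3), (G4), or (G5) with guard $x$. If $h(x)=e$, it is trivialized. Otherwise, let $x^*=z$ if $x=s_{\sigma'}$, and $x^*=h(x)$ if $x$ is a cell. Then $x^*$ is a cell of $\sigma$ with $g(x^*)=g(h(x))$. We use the gadgets of $\sigma$ with guard $x^*$.

- In an inner move, (G4) for $t=j+1$ is covered by (G5) with head slot $a_0$. Each of the other gadgets is covered by one of the same kind, with $\pi i$ in place of $i$.
- In a final move, $x^*$ is in group $(n,a_0)$. So (G3) is covered by (G4) if $i<n$, and by (G5) if $i=n$. The state $\sigma'$ has no gadgets (G4), and its gadgets (G5) are trivial.

Next, take a gadget (G6) of $\sigma'$ with parameter $\delta'$. In an inner move, let $\delta=\delta'$. In a final move we have $\delta'\ge1$, and we let $\delta=\delta'-1$. In both cases the gadget concerns the edge $\varepsilon_{r-\delta}$.

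For either of its entries $t\ne j+1$, the sequences $T_{\sigma'}(t,\delta')$ and $T_\sigma(\pi t,\delta)$ have the same age. By (∗), $h$ sends the former slotwise into the latter. So if neither entry is $j+1$, the gadget is covered by a gadget (G6) of $\sigma$. Otherwise, the sequence for entry $j+1$ has age $\delta$, and there are three cases.

- If $a_0\notin\varepsilon_{r-\delta}$, then $h(W_{\sigma'}(j+1,\delta'))=\{e\}$ by (∗), and the gadget is trivialized.
- If $a_0\in\varepsilon_{r-\delta}$ and $\delta\ge1$, then $T_\sigma(k,\delta)$ consists of $\delta-1$ copies of $\{d\}$, a set containing $z$, and copies of $\Theta$. Since $g(z)=d$, it covers the sequence for entry $j+1$. So a gadget (G6) of $\sigma$ covers the whole gadget.
- If $a_0\in\varepsilon_r$ and $\delta=0$, then $c=0$, since $z$ is not a conflict. For the other entry $t$, the entry $\pi t$ is stored in $\sigma$. Hence $W_\sigma(\pi t,0)=\{e\}$, and the gadget is trivialized.

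Finally, a gadget (G7) of $\sigma'$ for an entry $i$ exists only after an inner move with $c'=1$. If $c=1$, it is covered by (G7) for $\pi i$. If $c=0$, then $a_0\in\varepsilon_r$, so $z\in W_\sigma(k,m)$. The gadget is then covered by (G6) for the entries $k$ and $\pi i$ with $\delta=m$. Lemma 3.3 now gives the claim.

We can now show that the independence number of $G$ is in $I$ iff $\alpha$ is relevant.

($\Rightarrow$) Let $n\in I$ be the independence number, and let $\{v_1,\dots,v_n\}$ be an independent set. Put $\sigma_0=(n,0,0,0)$. Let $\nu$ send $s_{\sigma_0}$ and the cells $[i,v_i]_{\sigma_0}$ to $d$, and all other variables to $e$.

This valuation violates no gadget. Indeed, (G1) and the gadgets (G3) of $\sigma_0$ have a true singleton head. The gadgets (G5) of $\sigma_0$ are trivial, and $\sigma_0$ has no gadgets (G4) or (G7). All remaining non-trivial gadgets have a guard slot sent to $\{e\}$; for (G6) of $\sigma_0$, this holds by independence.

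Let $\mathcal E=\nu(q)\setminus\{\alpha\}$, and suppose that $q$ has a match in $\mathcal E$. By Lemma 3.3, it is a valuation that violates no gadget. All cells have value $e$, so by (G3) all $s_\sigma$ have value $e$. By (G1), some $u_{n'}$ has value $d$. Then $K_{n'}(d)\in\mathcal E$, so $n'=n$. Now (G2) yields an independent set of size $n+1$, a contradiction. Hence $\mathcal E$ is a witness.

($\Leftarrow$) We prove the contrapositive. Assume that the independence number is not in $I$. Let $g$ be a match in an ABox $\mathcal M$ with an active cell in a state of length $n$. We find a match in $\mathcal M$ without active cells, which shows that there is no witness.

Suppose first that $G$ has an independent set $\{v_1,\dots,v_{n+1}\}$ of size $n+1$. Send $u_n$ and the variables $w_{n,i,v_i}$ to $d$, and all other variables to $e$. This trivializes all gadgets. The plain atoms hold, because the active cell gives $K_n(d)\in\mathcal M$. So Lemma 3.3 yields the required match.

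Otherwise, since $n\in I$, the graph has no independent set of size $n$. Repeatedly choose an active cell and apply Claim 2, starting with the given cell. After each move, all active cells belong to the new state. If we reach a match without active cells, we are done. If we reach a conflict, Claim 1 applies. So suppose that the moves continue forever.

Say that a match *respects* a partial list $v:[1..n]\rightharpoonup V$ if $b=v_t$ whenever $v_t$ is defined and an active cell asserts $(t,b)$. The initial match respects the empty list. By (∗), if a match respects $v$, then the next match respects the list $v'$ with $v'_{j+1}=a_0$ and $v'_t=v_{\pi t}$ for $t\ne j+1$.

A *round* is a sequence of $n$ moves that starts with $j=0$. A move leaves the stored entries in place, so after one round the list is total. From then on, $a_0=v_k$ at every move, and the moves only permute the list. Hence, in every later round, the values $a_0$ run through the entries of the list.

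Two entries of the list lie in a common edge $\varepsilon_r$. In a round with this value of $r$, reading the first of them leaves $c=1$, so the cell chosen for the second is a conflict. This contradicts the assumption that the moves continue forever. □

This completes the proof of Theorem 3.1.

## 6. Discussion

In this section, we compare the classification with neighbouring settings and point out its limits.

### 6.1 Signatures and Preference Orders

With restricted signatures, $\subseteq$-REL is $\Sigma_2^P$-hard already for an empty TBox and a concept assertion (Calvanese et al., 2013, Theorem 5.7). Our upper bound therefore shows that, for simple fragments and concept assertions, lifting the restriction makes the problem easier, unless $\Sigma_2^P=P^{NP}_\parallel$.

In the same cases, relevance has the same complexity for subset-minimal explanations as for cardinality-minimal ones (ibid., Theorem 5.6). In all other cases of Table 3.1, subset minimality is harder, under the same assumption.

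### 6.2 Further Restrictions

Our reductions use individuals in the query and an unbounded number of predicates. We do not determine the complexity when either is disallowed. The classification also concerns kinds of axioms rather than single TBoxes. For instance, Theorem 5.1 uses two functional roles, and we leave open whether one suffices.

## 7. Related Work

The closest work is that of Calvanese et al. (2013), from which we take the problem and the $\Sigma_2^P$ upper bound. They also use Wagner's vertex cover problem, and parallel oracle calls over all sizes, in their treatment of cardinality-minimal explanations.

Relevance has been studied further in settings where the candidate facts are listed in the input. Ceylan, Lukasiewicz, Malizia, Molinaro, and Vaicenavičius (2020) consider negative answers under existential rules. For positive answers, Vaicenavičius (2020) proved that membership in a minimal support of a CQ is $\Sigma_2^P$-complete. Bienvenu, Figueira, and Lafourcade (2026) extended this hardness to a single binary relation, and identified restrictions under which relevance is no harder than query evaluation. These lower bounds exploit the given set of facts, which has no counterpart under unrestricted signatures. Comer and Tannen (2026) study repairs for missing answers, with minimality measured by cardinality.

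Over the empty ontology, an assertion has a witness exactly when it is a *critical tuple* in the sense of Miklau and Suciu (2007). Benedikt, Gottlob, and Senellart (2011) relate this notion to the relevance of data accesses. Kostylev and Suciu (2018) showed that the original proof of $\Sigma_2^P$-hardness of criticality is incorrect. They proved coNP-hardness, as well as $\Sigma_2^P$-completeness of a variant in which a designated query atom must be sent to the tuple, using predicates of higher arity. Our results for the empty ontology can be read as results on criticality over unary and binary relations. In particular, for tuples of unary relations that problem is $P^{NP}_\parallel$-complete.

## 8. Conclusions

We have determined the combined complexity of relevance for subset-minimal explanations, UCQs with individuals, and unrestricted signatures, in every fragment of *DL-Lite*$_{\mathcal A}$ given by kinds of axioms. For *DL-Lite*$_{\mathcal A}$ itself the problem is $\Sigma_2^P$-complete, which completes the classification of Calvanese et al. (2013).

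This hardness has three independent sources: role assertions, functionality, and the combination of existential and role inclusions. When all three are absent, the problem is $P^{NP}_\parallel$-complete. Our upper bound relies on each positive inclusion having a single premise, so logics with conjunction, such as Horn *DL-Lite* and $\mathcal{EL}$, are natural candidates for further study.
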